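# Generalizing Beyond Compliers with Nested Instruments under a Common Response Law: Sharp Bounds, Point Identification and Testability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao, Dukes and Zhang showed that two nested versions of an instrumental variable can test whether two complier strata have the same treatment effect. We show that the second version can also carry effects over to never-takers when effects differ across strata. We assume randomized versions with a shared control arm, and a *common response law*: one unknown Markov kernel takes the untreated outcome distribution of each stratum to its treated distribution. Distributional principal ignorability and rank similarity are special cases.

This assumption is compatible with the data exactly when the treated outcome is no better than the untreated outcome at telling switchers from always-compliers. Under an observable convexity condition, satisfied by logit and probit selection on the untreated outcome, we give sharp closed-form bounds on the whole treated outcome distribution of never-takers. Under a weaker observable condition we characterize point identification. It holds, in particular, whenever treatment loses no information about the stratum.

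For one-sided noncompliance, bounded outcomes and compliance monotone in a continuous untreated outcome, we give a finite-sample confidence interval whose excess over the sharp bounds vanishes. Under a regularity condition, its length is $O(n^{-1/2}\log n)$ when rank similarity holds, although its validity does not require rank similarity.

## 1 Introduction

### 1.1 Complier effects; never-takers; generalizability

A valid, monotone instrumental variable (IV) identifies both potential outcome distributions of compliers (Angrist et al., 1996; Imbens and Rubin, 1997). Never-takers are only seen untreated, so any statement about their response needs a further assumption.

One tradition equates outcomes or effects across compliance strata (Angrist and Fernández-Val, 2013; Ding and Lu, 2017). A second assumes rank similarity (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). Others restrict the marginal treatment effect curve or the selection mechanism (Brinch et al., 2017; Liu et al., 2025; Olivas-Martinez and Tchetgen Tchetgen, 2026).

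Wang et al. (2024) considered a screening trial in which a change of consent procedure raised compliance from about 51% to 80%. Under their nested IV assumption, the compliers divide into *always-compliers*, who respond to both versions, and *switchers*, who respond only to the stronger one. They identify the effect in each group and test whether the two are equal; see also Huber and Lee (2026).

This leaves the motivating question open. A rejection gives no estimate for never-takers, and agreement between two complier groups does not show that never-takers resemble either.

### 1.2 Two versions of an IV; a common response law

People who refuse screening often differ in prognosis from people who accept it. Their average effect may then differ even if treatment works in the same way for everyone with a given prognosis. We therefore let compliance depend arbitrarily on the untreated outcome. We assume only that some random mechanism, the same in each stratum, turns untreated outcomes into treated ones.

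With one version of the IV, this assumption cannot be refuted, and any coupling of the two complier distributions could be the mechanism. A second version changes both facts. Consider the probability that a complier is a switcher, given the outcome. Its value under treatment must be the conditional expectation of its value under control. Generalizing to never-takers thus becomes a martingale transport problem on the unit interval.

### 1.3 Implications and earlier work

We obtain four results, under randomization, a shared control arm and the conditions noted.

1. Under an observable convexity condition, the sharp bounds for never-takers have a closed form (Theorem 1). The share of the population whose treated outcome distribution is left undetermined falls from the share of never-takers to an identified measure of information loss.
2. Under a weaker observable condition, there is a necessary and sufficient criterion for point identification (Theorem 2). If rank similarity is true, two versions identify the effect for never-takers without the analyst having to assume it.
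3. In the monotone, one-sided setting of Section 4, a single confidence interval is valid over the whole model and has nearly parametric length at regular rank-similar laws (Theorem 3).
4. One family of inequalities exhausts the testable content of a common response law (Theorem 4).

Invariance of the law of the treated outcome given the untreated outcome has been used to transport experiments. Gechter (2024) derives bounds from one source population. Cinelli and Pearl (2021) and Wu and Mao (2025) obtain point identification for binary or categorical outcomes from sufficiently many trials, by solving linear equations. We allow continuous outcomes with only two source groups, where such rank conditions fail.

The closest IV work we know is Han and Xu (2023). They relax rank similarity by requiring treatment to preserve stochastic dominance between mixtures of compliance types, and compute bounds by linear programming. Our kernel need not preserve order. Tan et al. (2026) use optimal transport for IV bounds on policy effects.

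The probabilistic tools are not ours. The criterion in Theorem 4 is an application of Blackwell (1953) and Strassen (1965). The extremal couplings are the shadows of Beiglböck and Juillet (2016, 2021), and their envelope formula is due to Beiglböck, Hobson and Norgilas (2022). The intervals in Theorem 2 are the irreducible domains of martingale transport (Beiglböck and Juillet, 2016; Beiglböck, Nutz and Touzi, 2017). To our knowledge, the reduction of the IV problem to this form, the resulting bounds, the identification criterion and the inference results are new.

Section 2 gives the identification results and Section 3 some extensions. Sections 4 and 5 treat inference and testing. Section 6 works through an example, and Section 7 discusses limitations. Proofs are in the Supplemental Material.

## 2 Nested instruments with a common response law

### 2.1 Potential outcomes

Let $Z\in\{0,a,b\}$ denote assignment to control, the weaker version or the stronger version. Let $D(z)\in\{0,1\}$ be the potential treatment and $Y(d)\in\mathbb R$ the potential outcome. Everything in this section may be read conditionally on baseline covariates.

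### 2.2 Identification assumptions

**Assumption 1 (Nested IV).** We observe $D=D(Z)$ and $Y=Y(D)$. Each arm has positive probability, $Z$ is independent of all potential treatments and outcomes, and $D(0)\le D(a)\le D(b)$.

This is the nested IV model with a shared control arm. Because we use whole distributions, we require independence in place of the mean effect exchangeability of Wang et al. (2024).

The stratum $S$ is always-taker (AT), always-complier (ACO), switcher (SW) or never-taker (NT), according as the first arm in which the person is treated is $0$, $a$, $b$ or none. Write $\mathrm{CO}=\mathrm{ACO}\cup\mathrm{SW}$ and $p_s=\Pr(S=s)$. We take $p_{\rm ACO},p_{\rm SW},p_{\rm NT}>0$. Define
$$P_s(B)=\Pr\{Y(0)\in B,S=s\},\qquad Q_s(B)=\Pr\{Y(1)\in B,S=s\}.$$
With $G_{zd}(B)=\Pr(Y\in B,D=d\mid Z=z)$, Assumption 1 gives
$$P_{\rm ACO}=G_{00}-G_{a0},\quad P_{\rm SW}=G_{a0}-G_{b0},\quad P_{\rm NT}=G_{b0},$$
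$$Q_{\rm AT}=G_{01},\quad Q_{\rm ACO}=G_{a1}-G_{01},\quad Q_{\rm SW}=G_{b1}-G_{a1}.$$
Our target is $Q_{\rm NT}$. It determines the effect among never-takers. When there are no always-takers, as in the screening trial, it also determines the average treatment effect (ATE).

**Assumption 2 (Common response law).** There is a Markov kernel $K$ such that
$$Q_s(B)=\int K(B\mid y)\,P_s(dy),\qquad s\in\{\mathrm{ACO},\mathrm{SW},\mathrm{NT}\}.$$

Each of the following implies Assumption 2:

- $Y(1)\perp S\mid Y(0)$, with arbitrary dependence between $S$ and $Y(0)$;
- distributional principal ignorability, $Y(1)\perp S$, for which $K$ is constant;
- rank similarity for continuous outcomes, for which $K$ is the map between their quantiles.

Assumption 2 does not require equal effects across strata. It is also not implied by homogeneity assumptions that concern means alone.

Define the identified *switcher scores*
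$$L_0=\frac{dP_{\rm SW}}{dP_{\rm CO}},\qquad L_1=\frac{dQ_{\rm SW}}{dQ_{\rm CO}}.$$
Thus $L_d(y)$ is the probability that a complier with $Y(d)=y$ is a switcher. The next assumption involves only identified quantities.

**Assumption 3 (Observable conditions on selection).**

(i) $P_{\rm NT}$ has density $W(L_0)$ with respect to $P_{\rm CO}$, for some Borel function $W:[0,1]\to[0,\infty]$.

(ii) $W$ can be chosen convex and lower semicontinuous.

Part (i) holds whenever $P_{\rm NT}\ll P_{\rm CO}$ and $L_0$ is one-to-one. Both parts hold in standard threshold models. Let
$$\eta_g(y)=\Pr\{D(g)=1\mid Y(0)=y,\ D(0)=0\}.$$

**Proposition 1.** Suppose $\eta_g(y)=\Phi\{t_g-m(y)\}$, where $t_a<t_b$, $m$ is any Borel function, and $\Phi$ is a distribution function with a positive, strictly log-concave density. Then Assumption 3 holds.

Neither $m$ nor $\Phi$ needs to be known.

### 2.3 Information curves; identification results

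Let $\nu$ be the image of $P_{\rm CO}$ under $L_0$. A *martingale coupling* is a measure $\pi(dy,dv)$ with marginals $Q_{\rm CO}$ and $\nu$, under which the conditional mean of $v$ given $y$ is $L_1(y)$.

**Proposition 2.** Under Assumptions 1, 2 and 3(i), the identified set for $Q_{\rm NT}$ consists of the measures
$$B\mapsto\int \mathbf 1_B(y)\,W(v)\,\pi(dy,dv),$$
as $\pi$ ranges over the martingale couplings.

For $c\in\mathbb R$, define the *information curves*
$$H_0(c)=\int (L_0-c)_+\,dP_{\rm CO},\qquad H_1(c;B)=\int_B (L_1-c)_+\,dQ_{\rm CO},$$
and write $H_1(c)=H_1(c;\mathbb R)$. Equivalently, $H_0(c)=\sup_E\{P_{\rm SW}(E)-cP_{\rm CO}(E)\}$, so $H_d$ measures how well $Y(d)$ singles out switchers. The *loss curve* is
$$\Gamma=H_0-H_1.$$
It vanishes outside $(0,1)$. Under Assumption 2 it is nonnegative, by Jensen's inequality.

Let $\operatorname{conv}$ denote the greatest convex minorant on $\mathbb R$. For a Borel set $B$, put
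$$T_B=H_0-\operatorname{conv}\{H_0-H_1(\cdot\,;B)\},\qquad \theta_B=T_B'',\qquad q(B)=\int W\,d\theta_B. \tag{1}$$
The function $T_B$ is convex, so its second derivative $\theta_B$ is a measure.

**Theorem 1 (Sharp bounds).** Suppose Assumptions 1–3 hold.

(i) For every Borel set $B$, the identified set for $Q_{\rm NT}(B)$ is
$$[\,q(B),\ p_{\rm NT}-q(B^c)\,].$$

(ii) One compatible law attains the lower endpoint for all sets $B=(-\infty,t]$ simultaneously, and another attains all the upper endpoints. For outcomes in $[0,1]$, the identified set for $\mathbb E[Y(1)\mathbf 1\{S=\mathrm{NT}\}]$ is therefore
$$\left[\int_0^1 q((t,1])\,dt,\ \ p_{\rm NT}-\int_0^1 q([0,t])\,dt\right].$$

(iii) Every compatible $Q_{\rm NT}$ is the sum of the identified measure $W(L_1)\,dQ_{\rm CO}$ and a nonnegative measure of mass
$$\mathcal I=\int W(L_0)\,dP_{\rm CO}-\int W(L_1)\,dQ_{\rm CO}.$$
In particular, the intervals in (i) and (ii) have length at most $\mathcal I$.

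Under Assumption 1 alone, the interval in (ii) has length $p_{\rm NT}$, which is the first term of $\mathcal I$. The second term is the mass of never-takers whose treated outcome distribution has been recovered.

We next drop convexity. Call a connected component $I$ of $\{\Gamma>0\}$ a *loss interval*. Let $I^+$ be $I$ together with each endpoint at which the one-sided derivative of $\Gamma$, taken from inside $I$, is nonzero.

**Theorem 2 (Point identification).** Suppose Assumptions 1, 2 and 3(i) hold, and let $f$ be bounded and Borel. Then $\mathbb E[f(Y(1))\mid S=\mathrm{NT}]$ is point identified if and only if every loss interval $I$ satisfies at least one of the following:

(a) $W$ agrees $\nu$-almost everywhere on $I^+$ with an affine function;

(b) $f$ is $Q_{\rm CO}$-almost everywhere constant on $\{L_1\in I\}$.

### 2.4 Two routes to point identification

The first route is that $W$ is affine. This is automatic for a binary outcome whose untreated risks $\mu_s=\mathbb E[Y(0)\mid S=s]$ satisfy $\mu_{\rm SW}\ne\mu_{\rm ACO}$. Writing ACOATE and SWATE for the two complier effects, the effect among never-takers is then
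$$\mathrm{ACOATE}+(\mathrm{SWATE}-\mathrm{ACOATE})\,\frac{\mu_{\rm NT}-\mu_{\rm ACO}}{\mu_{\rm SW}-\mu_{\rm ACO}}.$$
This is the known two-trial argument, with strata in the role of trials.

The second route is that there are no loss intervals. It applies to continuous outcomes and needs no linear relation among the strata.

**Corollary 1.** Suppose Assumptions 1, 2 and 3(i) hold and $\Gamma\equiv0$.

(i) $dQ_{\rm NT}=W(L_1)\,dQ_{\rm CO}$.

(ii) Suppose also that $L_0$ is one-to-one, the same kernel applies to always-takers, and $P_{\rm AT}\ll P_{\rm CO}$. Then the population distributions of both $Y(0)$ and $Y(1)$ are identified.

(iii) If $L_1$ is one-to-one and $Y(1)\perp S\mid Y(0)$, then $Y(1)=L_1^{-1}\{L_0(Y(0))\}$ almost surely among compliers and never-takers.

Rank similarity with continuous outcomes gives a common kernel in each direction, and hence $\Gamma\equiv0$. The analyst need not assume it, because $\Gamma$ is identified.

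The second version is essential here. With version $b$ alone, every coupling of $P_{\rm CO}$ and $Q_{\rm CO}$ is allowed. The never-taker mean then ranges between two rearrangement bounds, which differ unless $Y(1)$ or $dP_{\rm NT}/dP_{\rm CO}$ is constant among compliers.

## 3 Extensions

### 3.1 Distinct control arms

Suppose the two versions have different control arms, as Wang et al. (2024) allow, and all four arms are randomized. Under their monotonicity and nesting assumptions, define NT as the never-takers under version $b$.

Within-version contrasts still identify the ACO and CO distributions, and the encouraged arm of version $b$ identifies $P_{\rm NT}$. The bounds in Theorem 1 therefore remain valid, and the condition in Theorem 2 remains sufficient. We do not claim sharpness in this case, because the fourth arm can carry more information.

### 3.2 Vector outcomes

Apart from the statements about half-lines and means, Theorems 1 and 2 use no ordering of the outcome. They apply to any standard Borel outcome space. Thus $Y$ may include secondary outcomes, and compliance may depend on all of their untreated values.

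## 4 Inference

In this section there are no covariates, $D(0)=0$, and outcomes lie in $[0,1]$. We observe independent samples of size at least $n$ from each arm.

Some regularity is needed, because a continuous outcome can encode the stratum at scales too fine to see.

**Proposition 3.** Suppose a closed confidence interval for the ATE has coverage $1-\alpha$ under every law satisfying Assumptions 1 and 2. Fix a law satisfying Assumption 1 with $Y(0)$ continuous. Then each ATE value allowed by Assumption 1 alone lies in the interval with probability at least $1-\alpha$.

Monotonicity suffices, with no smoothness. Let $\mathcal M$ consist of the laws that satisfy Assumptions 1 and 2 and have $\eta_a$ and $\eta_b$ monotone. Measure the distance between observed laws by
$$\max_{z,d}\ \sup_y\,|G_{zd}([0,y])-G'_{zd}([0,y])|.$$
Set $\varepsilon_n=\{\log(6/\alpha)/(2n)\}^{1/2}$. Let $\mathcal C_n$ be the smallest closed interval containing the ATE of every law in $\mathcal M$ within distance $\varepsilon_n$ of the empirical law. It is empty if there is no such law.

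When $Y(0)$ is continuous, choose $y_t$ so that $P_{\rm CO}([0,y_t])=Q_{\rm CO}([0,t])$, and define
$$\Delta=\sup_t\,|Q_{\rm SW}([0,t])-P_{\rm SW}([0,y_t])|.$$
This is the observable departure from rank similarity.

**Theorem 3.** For every law in $\mathcal M$ there is an event of probability at least $1-\alpha$ on which $\mathcal C_n$ contains the whole identified set for the ATE. If $Y(0)$ is continuous, the following also hold on that event.

(i) The endpoints of $\mathcal C_n$ are within $r_n$ of the sharp bounds, for a deterministic sequence $r_n\to0$.

(ii) If Assumption 3 holds with $W$ convex and Lipschitz, and $L_1$ is monotone, one may take $r_n=C\sqrt{\varepsilon_n}$. The constant $C$ depends only on $W$.

(iii) Suppose that $\eta_b\ge\kappa>0$, that $L_0$ is nondecreasing, and that
$$|\eta_b(y)-\eta_b(y')|\le M|L_0(y)-L_0(y')|\quad\text{for all }y,y'.$$
Then, for a constant $C$ depending only on $\kappa$ and $M$,
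$$\operatorname{length}(\mathcal C_n)\le C\{\Delta+\varepsilon_n\log(2+1/\varepsilon_n)\}.$$

The conditions in (iii) hold for logit selection with a bounded nondecreasing index $m$. They also hold when $S\perp Y(0)$. We have $\Delta=0$ both under rank similarity and when $S\perp Y(0)$. At such laws the interval has length $O(n^{-1/2}\log n)$, while it remains valid throughout $\mathcal M$.

## 5 Testable implications of a common response law

**Theorem 4.** Suppose Assumption 1 holds.

(i) The observed law is compatible with Assumption 2 if and only if
$$H_1(c)\le H_0(c)\quad\text{for every }c\in[0,1]. \tag{2}$$

(ii) If only one version is observed, Assumption 2 adds no testable restriction.

(iii) In the setting of Section 4, the test that rejects when $\mathcal C_n$ is empty has level $\alpha$ over $\mathcal M$. Its power tends to one at every law with $Y(0)$ continuous that violates (2).

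A difference between SWATE and ACOATE contradicts homogeneity on the additive scale. A violation of (2) contradicts every common response mechanism at once, and is unaffected by one-to-one transformations of the outcome. In particular, it shows that compliance depends on $Y(1)$ even given $Y(0)$.

## 6 A worked example

Let half of the population be compliers and half never-takers. Among compliers, let $Y(0)$ be uniform on $[0,1]$, with $L_0(y)=y$. Let $W(v)=3v^2$.

Suppose treatment replaces the outcome by an independent uniform draw with probability $\lambda$, and otherwise leaves it unchanged. Then $L_1(y)=(1-\lambda)y+\lambda/2$. The effects among always-compliers, switchers and never-takers are $\lambda/6$, $-\lambda/6$ and $-\lambda/4$. The overall complier effect is zero, and homogeneity fails for every $\lambda>0$.

For $B=[0,t]$, the measure $\theta_B$ is $\nu$ restricted to the interval of length $t$ centered at $m_t=\{\lambda+(1-\lambda)t\}/2$. Indeed, this restriction is admissible in Lemma S1(d), and it is the least in convex order among submeasures of $\nu$ with its mass and mean. Hence
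$$q([0,t])/p_{\rm NT}=3tm_t^2+t^3/4.$$
Upper sets are handled by reflection. Integrating gives the following identified sets.

| Information used | Effect among never-takers |
|---|---|
| Nested IV alone | $[-3/4,\ 1/4]$ |
| Common response, version $b$ only | $[-1/2,\ 0]$ |
| Common response, both versions | $[-(6\lambda-\lambda^2)/16,\ -(2\lambda+\lambda^2)/16]$ |

At $\lambda=0.2$ the last interval is $[-0.0725,-0.0275]$. The second version shortens the interval elevenfold and determines the sign.

Here $\Delta=\lambda/16$, and the identified set for the ATE has length $\lambda(2-\lambda)/16$. The linear dependence on $\Delta$ in Theorem 3(iii) therefore cannot be improved.

## 7 Discussion

Under a common response law, differences between always-compliers and switchers are what make generalization possible. They reveal how much of a person's prognosis survives treatment, and this limits what treatment can do to never-takers.

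Several limitations remain. The data can refute a common kernel for the two complier strata, but cannot confirm that it extends to never-takers. If their treated distribution is only within total variation distance $\epsilon$ of the one the kernel gives, each bound in Theorem 1(i)–(ii) moves by at most $\epsilon p_{\rm NT}$.

The closed form is specific to two versions and convex $W$. We do not claim that the rate in Theorem 3(ii) is optimal. We have not studied the computation of $\mathcal C_n$ or inference with continuous covariates.

# Supplemental Material: Proofs

## S1 Proof of Proposition 1

Put $A(p)=\Phi\{\Phi^{-1}(p)+t_b-t_a\}$, so that $\eta_b=A(\eta_a)$. Strict log-concavity makes $A'$ strictly decreasing. Thus $A$ is strictly concave on $[0,1]$, with $A(0)=0$. Its perspective
$$\phi(v,w)=(1+w)\,A\!\left(\frac{1-v}{1+w}\right),\qquad v\in[0,1],\ w\ge0,$$
is continuous and jointly concave. It is strictly increasing in $w$ when $v<1$. Therefore $W(v)=\inf\{w\ge0:\phi(v,w)\ge1\}$ has a closed convex epigraph.

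We have $L_0=1-\eta_a/\eta_b<1$, and $P_{\rm NT}$ has density $w=1/\eta_b-1$ with respect to $P_{\rm CO}$. The identity $\eta_b=A(\eta_a)$ reads $\phi(L_0,w)=1$. Hence $w=W(L_0)$. ∎

## S2 Proof of Proposition 2

Call $K$ *compatible* if $P_{\rm CO}K=Q_{\rm CO}$ and $P_{\rm SW}K=Q_{\rm SW}$. The kernel in Assumption 2 is compatible.

Conversely, any compatible $K$ defines a full-data law. Outside AT, draw $(S,Y(0))$ from the identified measures $P_s$ and draw $Y(1)$ from $K(\cdot\mid Y(0))$. In AT, draw $Y(1)$ from its identified distribution and choose $Y(0)$ arbitrarily. Draw $Z$ independently. This law satisfies Assumptions 1 and 2 and reproduces every $G_{zd}$. So the identified set is $\{P_{\rm NT}K:K\text{ compatible}\}$, which is convex.

Given a compatible $K$, let $\pi$ be the image of $P_{\rm CO}(dy_0)K(dy\mid y_0)$ under $(y_0,y)\mapsto(y,L_0(y_0))$. Its marginals are $Q_{\rm CO}$ and $\nu$, and
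$$\int\mathbf 1_B(y)\,v\,d\pi=P_{\rm SW}K(B)=\int_BL_1\,dQ_{\rm CO}.$$
Thus $\pi$ is a martingale coupling.

Given a martingale coupling, the same identities show that $K(\cdot\mid y_0)=\pi(\cdot\mid v=L_0(y_0))$ is compatible. Assumption 3 has not been used so far. Under Assumption 3(i), both constructions give $P_{\rm NT}K(B)=\int\mathbf 1_B(y)W(v)\,d\pi$. ∎

## S3 A lemma on shadows

The following lemma collects results of Beiglböck and Juillet (2016, 2021) and Beiglböck, Hobson and Norgilas (2022). We include a proof in the form needed here.

**Lemma S1.** Let $\nu$ be a finite measure on $[0,1]$, $Q$ a finite measure on $\mathbb R$, and $L_1:\mathbb R\to[0,1]$ a Borel function. Define $H_0$, $H_1$ and $T_B$ from them. Suppose $H_1\le H_0$, with equality for $c\le0$.

(a) $T_B(c)=\int(v-c)_+\,d\theta_B$ for a measure $\theta_B\le\nu$ with mass $Q(B)$ and first moment $\int_BL_1\,dQ$.

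(b) If $B\subset B'$, then $\theta_B\le\theta_{B'}$.

(c) For every Borel injection $\xi:\mathbb R\to\mathbb R$, there is a martingale coupling with $\pi(B\times\cdot)=\theta_B$ for all sets $B=\{\xi\le t\}$ and $B=\{\xi<t\}$.

(d) Suppose $\theta\le\nu$ has the same mass and first moment as $\theta_B$, and $\int(v-c)_+\,d\theta\ge H_1(c;B)$ for all $c$. Then $\int W\,d\theta\ge\int W\,d\theta_B$ for every convex, lower semicontinuous $W\ge0$.

*Proof.* We first show that if $F\ge G$ are finite convex functions, then
$$T=F-\operatorname{conv}(F-G)\ \text{ is convex.} \tag{S1}$$
We have $T\ge G$. Where $T>G$, the envelope is locally affine, so $T$ is locally convex. Where $T=G$, a supporting line of $G$ supports $T$. Thus $T$ is continuous and has a local supporting line at every point.

Such a function is convex. Otherwise its excess over some chord has a positive maximum, and there is no local supporting line at the rightmost maximizer.

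(a) Let $R_B=\operatorname{conv}\{H_0-H_1(\cdot\,;B)\}$. The function $H_1(\cdot\,;B^c)$ is a convex minorant of $H_0-H_1(\cdot\,;B)$, so
$$H_1(\cdot\,;B)\le T_B\le H_1(\cdot\,;B)+\Gamma. \tag{S2}$$
By (S1), $T_B$ is convex, and by (S2) it equals $H_1(\cdot\,;B)$ outside $(0,1)$. This gives the representation, the mass and the first moment. Also $\nu-\theta_B=R_B''\ge0$.

(b) Put $G=H_1(\cdot\,;B'\setminus B)$. The function $R_{B'}+G$ is a convex minorant of $H_0-H_1(\cdot\,;B)$. Therefore
$$0\le R_{B'}\le R_B-G\le H_0-H_1(\cdot\,;B'),$$
and so $R_{B'}=\operatorname{conv}(R_B-G)$. By (S1), $T_{B'}-T_B=R_B-R_{B'}$ is convex.

(c) The measures $\theta_{\{\xi\le t\}}$ increase in $t$ and have mass $Q(\xi\le t)$. Hence they are right-continuous in total variation, with limits $0$ and $\nu$. Their densities with respect to $\nu$ define a conditional distribution function for $\xi$ given $v$.

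By (a), the resulting joint measure has $\xi$-marginal $Q\circ\xi^{-1}$, and the integral of $v$ over $\{\xi\le t\}$ is $\int_{\{\xi\le t\}}L_1\,dQ$. Pulling back by the Borel inverse of $\xi$ gives a martingale coupling. The claim for $\{\xi<t\}$ follows by taking increasing limits, using (b) and equality of masses.

(d) The function $H_0(c)-\int(v-c)_+\,d\theta$ is a convex minorant of $H_0-H_1(\cdot\,;B)$. So $\int(v-c)_+\,d\theta\ge T_B(c)$. For Lipschitz convex $W$, integrate the identity
$$W(v)=W(0)+W'(0+)\,v+\int_{(0,1)}(v-c)_+\,W''(dc). \tag{S3}$$
A general $W$ is an increasing limit of such functions. ∎

## S4 Proof of Theorem 1

Let $\pi$ be a martingale coupling. By conditional Jensen, $\theta=\pi(B\times\cdot)$ satisfies the hypotheses of Lemma S1(d). Proposition 2 then gives $Q_{\rm NT}(B)\ge q(B)$. Applying this to $B^c$ gives the upper bound.

Choose a Borel injection $\xi$ with $B=\{\xi\le0\}$. Lemma S1(c) shows that the lower bound is attained, and the same argument applies to $B^c$. Intermediate values are attained by mixing. This proves (i).

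For (ii), take $\xi(y)=y$ and $\xi(y)=-y$, and integrate the tail probabilities.

For (iii), the density of $Q_{\rm NT}$ with respect to $Q_{\rm CO}$ is $\mathbb E_\pi[W(v)\mid y]$. By Jensen's inequality this is at least $W(L_1(y))$. The difference integrates to $\mathcal I$. ∎

## S5 Proof of Theorem 2 and Corollary 1

**Sufficiency.** Let $\pi$ be any martingale coupling. Then
$$\Gamma(c)=\int\big\{\mathbb E_\pi[(v-c)_+\mid y]-(L_1(y)-c)_+\big\}\,Q_{\rm CO}(dy). \tag{S4}$$
The integrand is nonnegative. It vanishes exactly when the conditional law of $v$ does not charge both sides of $c$.

Apply this to a countable dense subset of $\{\Gamma=0\}$. For almost every $y$, the interior of the convex hull of the conditional support then contains no zero of $\Gamma$. Consequently:

- if $L_1(y)$ lies in no loss interval, then $v=L_1(y)$;
- if $L_1(y)\in I$, then $v$ lies in the closure of $I$.

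In the first case, the contribution to $\int f(y)W(v)\,d\pi$ does not depend on $\pi$.

For the second case, put $\nu_I=\pi(\{L_1\in I\}\times\cdot)$. For $c\in I$, only those $y$ with $L_1(y)\in I$ contribute to (S4). Hence
$$\int(v-c)_+\,d\nu_I=H_1(c;\{L_1\in I\})+\Gamma(c)\mathbf 1_I(c).$$
So $\nu_I$ is the same for every $\pi$. Its atoms at the endpoints of $I$ equal the absolute inward derivatives of $\Gamma$, so it is carried by $I^+$. Also $\nu_I\le\nu$.

Under (a), the contribution of $I$ is fixed by the martingale property. Under (b), it is a constant times $\int W\,d\nu_I$. Summing over $I$ proves sufficiency.

**Necessity.** Suppose (a) and (b) both fail on $I=(l,r)$. We construct two martingale couplings that give different values.

Since (b) fails, there are a compact interval $J_0\subset I$ and disjoint sets $B_1,B_2\subset\{L_1\in J_0\}$ of positive $Q_{\rm CO}$-measure on which $f$ has different means. Let $R_1,R_2$ be the normalized restrictions of $Q_{\rm CO}$ to these sets.

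The measure $\nu$ charges $I^+$ to the left of $J_0$. To see this, note that $\Gamma''\le\nu$ and $\Gamma'(l-)\le0$. If $\Gamma'(l+)>0$, then $l\in I^+$ and $\nu$ has an atom there. If $\Gamma'(l+)=0$, then $\nu$ charges every interval $(l,l+\epsilon)$, since otherwise $\Gamma$ would be concave and hence nonpositive on it. The same argument applies on the right.

Since (a) fails, we can thus choose a compact interval $J$ with $J_0\subset J\subset I^+$ such that $\nu$ charges $J$ on both sides of $J_0$, and $W$ is not $\nu$-almost everywhere affine on $J$. As $W\in L^1(\nu)$, the Hahn–Banach theorem gives a bounded function $h$, supported on $J$, with
$$\int h\,d\nu=\int vh\,d\nu=0,\qquad \int Wh\,d\nu\ne0.$$

Let $\nu_-$ and $\nu_+$ be the normalized restrictions of $\nu$ to the two parts of $J\setminus J_0$. Their means lie strictly on either side of $J_0$. For small $\epsilon>0$, every $c\in J_0$ is therefore the mean of a probability measure
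$$\rho_c=\epsilon\,\nu|_J+\alpha(c)\nu_-+\beta(c)\nu_+,$$
where $\alpha$ and $\beta$ are affine and nonnegative on $J_0$. Rescale $h$ so that $|h|\le\epsilon$, and define
$$\pi^\pm(dy,dv)=\delta R_1(dy)\,(\rho_{L_1(y)}\pm h\nu)(dv)+\delta R_2(dy)\,(\rho_{L_1(y)}\mp h\nu)(dv).$$
Both measures are nonnegative, and under both the conditional mean of $v$ is $L_1(y)$. They have the same marginals, which we denote by $Q^\circ$ and $\nu^\circ$. For small $\delta$, we have $Q^\circ\le Q_{\rm CO}$ and $\nu^\circ\le\nu$.

The loss curve $\Gamma^\circ$ of the pair $(Q^\circ,\nu^\circ)$ vanishes outside the interior of $J$ and is $2\delta$-Lipschitz. By the definition of $I^+$, $\Gamma(c)$ is at least a positive multiple of $\operatorname{dist}(c,\partial J)$ on $J$. So $\Gamma^\circ\le\Gamma$ for small $\delta$.

Lemma S1(c) now gives a martingale coupling of $Q_{\rm CO}-Q^\circ$ and $\nu-\nu^\circ$. Adding it to $\pi^+$ and to $\pi^-$ yields two martingale couplings of $Q_{\rm CO}$ and $\nu$. Their values of $\int fW\,d\pi$ differ by
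$$2\delta\left(\int f\,dR_1-\int f\,dR_2\right)\int Wh\,d\nu\ne0.$$
By Proposition 2, the parameter is not identified. ∎

**Proof of Corollary 1.** When $\Gamma\equiv0$, the sufficiency argument gives $v=L_1(y)$ under every martingale coupling. This proves (i).

Equivalently, every compatible $K(\cdot\mid y_0)$ is carried by $\{L_1=L_0(y_0)\}$, for $P_{\rm CO}$-almost every $y_0$. In (ii), this gives $P_{\rm AT}\circ L_0^{-1}=Q_{\rm AT}\circ L_1^{-1}$, which determines $P_{\rm AT}$ because $L_0$ is one-to-one. In (iii), the conditional law of $Y(1)$ given $Y(0)$ is itself a compatible kernel, and $P_{\rm NT}\ll P_{\rm CO}$. ∎

## S6 Proof of Proposition 3

The argument hides the stratum in a fine partition, in the manner of Robins and Ritov (1997). Fix any full-data law that satisfies Assumption 1 and has the given observed law. Let $\psi$ be its ATE.

Split the range of $Y(0)$ into $m=2^j$ intervals of equal probability. Independently give each interval a stratum label, drawn from the conditional distribution of $S$ in that interval. Given the labels, form a new law: keep the distribution of $Y(0)$, let $S$ be the label of its interval, and draw $Y(1)$ from $Q_S/p_S$. This law satisfies Assumption 2, because $S$ is a function of $Y(0)$. Its ATE converges to $\psi$ in probability as $j\to\infty$.

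Let $N$ be the total sample size. All participants fall in different intervals except with probability at most $N^2/m$. After averaging over labels, the sample is therefore within $N^2/m$ in total variation of a sample in which each $S$ is drawn independently from the stratum probabilities of its interval. By martingale convergence, these probabilities tend in $L^1$ to $\Pr\{S=s\mid Y(0)\}$. So the averaged law of the observed sample converges in total variation to the original one.

Coverage now implies that the interval meets $(\psi-\epsilon,\psi+\epsilon)$ with probability at least $1-\alpha$, for every $\epsilon>0$. Let $\epsilon\downarrow0$ and use closedness. ∎

## S7 Proof of Theorem 3

**Coverage.** In each arm, encode $(Y,D)$ as $Y$ if $D=0$ and as $3-Y$ if $D=1$. The events $\{Y\le y,D=d\}$ become half-lines. By Massart (1990), their empirical probabilities in one arm are all within $\varepsilon_n$ of the truth, except with probability at most $2e^{-2n\varepsilon_n^2}=\alpha/3$.

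Work on the event that this holds in all three arms. Monotonicity of $\eta_g$ is a property of the observed law, so $\mathcal C_n$ contains the whole identified set. Moreover, every law contributing to $\mathcal C_n$ is within $\delta=2\varepsilon_n$ of the truth. We may assume $\delta\le1$.

**A comparison inequality.** Use primes for a law in $\mathcal M$ within $\delta$ of the truth. Let $F$ and $F'$ be the two distribution functions of $Y(0)$. Pass to the quantile scale, writing $\eta_g(u)$, $L(u)$, $\eta'_g(u)$ and $K'(\cdot\mid u)$ for the values of $\eta_g$, $L_0$, $\eta'_g$ and $K'$ at the corresponding $u$-quantile. Then
$$\int_0^{F(y)}\eta_g\,du=(G_{00}-G_{g0})([0,y]),\qquad \int_0^1K'(B\mid u)\,\eta'_g(u)\,du=G'_{g1}(B).$$
The first identity also holds with primes. Since $F$ is continuous and $|F-F'|\le\delta$,
$$\sup_u\left|\int_0^u(\eta'_g-\eta_g)\right|\le3\delta. \tag{S5}$$

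Let $I$ be an interval. Because $\eta'_g$ is monotone, the part of $I$ on which it exceeds $\sup_I\eta_g$ is an interval. By (S5), the excess integrates to at most $6\delta$. The same holds below $\inf_I\eta_g$. Writing $\operatorname{osc}_I=\sup_I-\inf_I$, we obtain
$$\int_I\big(|\eta'_g-\eta_g|-\operatorname{osc}_I\eta_g\big)_+\,du\le12\delta. \tag{S6}$$

**Part (i).** Take laws in $\mathcal M$, indexed by $j$, whose distance from the truth tends to zero. Along a subsequence, the measures $\pi^j(du,dy)=du\,K^j(dy\mid u)$ converge weakly to some $\pi$. By Helly's theorem and (S5), we may also assume that $\eta^j_g\to\eta_g$ in $L^1$.

All these measures have uniform first marginal. Approximating $\eta_g$ in $L^1$ by continuous functions therefore gives
$$\int\eta^j_g(u)\varphi(y)\,d\pi^j\to\int\eta_g(u)\varphi(y)\,d\pi$$
for every continuous $\varphi$. The left side also tends to $\int\varphi\,dG_{g1}$. Hence $K(\cdot\mid y_0)=\pi(\cdot\mid u=F(y_0))$ is compatible with the true observed law, and its ATE is the limit of the ATEs along the subsequence. Every limit point thus lies in the identified set, which proves (i).

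**Part (ii).** Partition $[0,1]$ into at most $k$ intervals on which $\eta_g$ oscillates by at most $1/k$. Taking $k=\lceil\delta^{-1/2}\rceil$ in (S6) gives $\|\eta'_g-\eta_g\|_1\le C\sqrt\delta$.

Let $B=[0,t]$ or $B=(t,1]$. Let $\theta$ be the image under $L$ of $K'(B\mid u)\eta_b(u)\,du$. Then $\theta\le\nu$, and its mass and first moment are within $C\sqrt\delta$ of those of $\theta_B$.

For $c\in[0,1]$, the set $B_c=B\cap\{L_1>c\}$ is an interval. Since $\eta_b(L-c)=(1-c)\eta_b-\eta_a$,
$$
\begin{aligned}
\int(v-c)_+\,d\theta&\ge\int\{(1-c)\eta_b-\eta_a\}\,K'(B_c\mid u)\,du\\
&\ge(1-c)G_{b1}(B_c)-G_{a1}(B_c)-C\sqrt\delta\\
&=H_1(c;B)-C\sqrt\delta.
\end{aligned}
$$
So $H_0(c)-\int(v-c)_+\,d\theta-C\sqrt\delta$ is a convex minorant of $H_0-H_1(\cdot\,;B)$ on $[0,1]$. By (S2), $R_B$ touches the latter function at $0$ and $1$, and it is affine between contact points. It therefore dominates this minorant, which gives
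$$\int(v-c)_+\,d\theta\ge T_B(c)-C\sqrt\delta.$$
Using $\eta_b\{1+W(L)\}=1$ and (S3),
$${\Pr}'\{Y(1)\in B\}=\int(1+W)\,d\theta\ge Q_{\rm CO}(B)+q(B)-C\sqrt\delta.$$
Integrate over $t$ and compare with Theorem 1(ii). The two means of $Y(0)$ differ by at most $\delta$, so (ii) follows.

**Part (iii).** Fix $t$, and put $u_t=F(y_t)$ and $v_t=L(u_t)$. Define
$$e(u)=K'([0,t]\mid u)-\mathbf 1\{u\le u_t\},\qquad \rho(u)=|L(u)-v_t|,\qquad A=\int|e|\,\rho\,du.$$
We have ${\Pr}'\{Y(1)\le t\}=u_t+\int e\,du$, and $u_t$ depends only on the truth. It suffices to bound $\int e\,du$. By (S5) and the choice of $y_t$,
$$\left|\int e\,\eta'_b\right|\le4\delta,\qquad\left|\int e\,\eta'_a\right|\le\Delta+4\delta. \tag{S7}$$

Both $\eta_b$ and $\eta_a=(1-L)\eta_b$ are $(M+1)$-Lipschitz functions of $L$. Put $s=1+\kappa/\{4(M+1)\}$. Partition $[0,1]$ into the interval $\{\rho\le\delta\}$ and, on each side of $u_t$, the intervals
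$$\{\delta s^j<\rho\le\delta s^{j+1}\},\qquad j\ge0.$$
At most $C\log(2+1/\delta)$ of these are nonempty. The oscillation of $\eta_g$ is at most $2(M+1)\delta$ on the central interval, and at most $\kappa\rho(u)/4$ on the other interval containing $u$. Write $\omega=\delta\log(2+1/\delta)$. Summing (S6) and using $|e|\le1$ gives
$$\int|e|\,|\eta'_g-\eta_g|\,du\le\kappa A/4+C\omega. \tag{S8}$$

The functions $e$ and $L-v_t$ are both nonpositive to the left of $u_t$ and nonnegative to its right. By (S7) and (S8),
$$\kappa A\le\int e\,\eta_b\,(L-v_t)=\int e\,\{(1-v_t)\eta_b-\eta_a\}\le\Delta+\kappa A/2+C\omega.$$
Hence $A\le C(\Delta+\omega)$. Finally,
$$\eta_b(u_t)\int e=\int e\,\eta'_b-\int e\,(\eta'_b-\eta_b)-\int e\,\{\eta_b-\eta_b(u_t)\}.$$
The first two terms are bounded by (S7) and (S8), and the third is at most $MA$ in absolute value. Thus $|\int e|\le C(\Delta+\omega)$, uniformly in $t$ and in the primed law. Integrating over $t$, and again noting that the means of $Y(0)$ differ by at most $\delta$, proves (iii). ∎

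## S8 Proof of Theorem 4

(i) By Section S2, the observed law is compatible with Assumption 2 exactly when a martingale coupling exists. If one exists, (S4) gives (2). If (2) holds, Lemma S1(c) constructs one.

(ii) With one version, take $K$ to be constant and equal to the treated outcome distribution of that version's compliers. The construction in Section S2 then reproduces the observed law.

(iii) The level follows from the coverage statement in Theorem 3. For the power, note that the compactness argument for Theorem 3(i) uses only Assumption 1 and continuity of $Y(0)$ at the true law. If laws in $\mathcal M$ came arbitrarily close to the truth, that argument would give a compatible kernel, contradicting (i). So the truth is at positive distance from $\mathcal M$. The empirical law converges to the truth and $\varepsilon_n\to0$, so $\mathcal C_n$ is empty with probability tending to one. ∎
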